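# Exact worst-case bankruptcy probability of proportional strategies in the absolute deviation model

Claude

*Autonomous unpublished manuscript*

**Abstract** An investor rebalances among $n$ assets over $T$ periods, in nonnegative proportions chosen in advance. Returns are independent across periods, and only the mean and the mean absolute deviation of each asset are known. For arbitrary nonnegative deterministic disaster levels and withdrawals, we find the exact supremum of the probability that bankruptcy occurs in some period. It is given by laws in which each period is either deterministic or carries a crash that is fatal by itself. The result yields a sharp inequality for the probability that the partial sums of independent nonnegative variables with given means stay below an arbitrary boundary. Samuels' conjecture of 1966, proved in 2026, is the case of a constant boundary. A sharp inequality for products of independent variables in $[0,1]$ also follows.

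**Keywords** Portfolio optimization · Bankruptcy control · Absolute deviation · Samuels' inequality · Dynamic programming

**Mathematics Subject Classification** 91G10 · 60E15 · 90C39

## 1 Introduction

A multiperiod investment plan is useful only if the investor stays solvent long enough to complete it. After Li and Ng (2000) solved the multiperiod mean-variance problem, Zhu et al. (2004) added control over bankruptcy by applying Chebyshev's inequality in each period.

The same question arises for linear risk measures. Konno and Yamazaki (1991) measured risk by the mean absolute deviation (MAD), and Cai et al. (2000) by the largest MAD of a single holding. The second model needs no information on the dependence between assets. Yu et al. (2010) and Yu and Wang (2012) made it dynamic, with returns independent across periods. They bounded the probability of bankruptcy in each period by Markov's inequality. Yu and Wang treated the disaster level zero and proposed positive levels for further study.

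These constraints are substitutes for the quantity of real interest. Given the means, the absolute deviations and independence over time, how large can the probability of bankruptcy be?

Sharp results under mean-MAD information are known for expectations of convex functions (Ben-Tal and Hochman 1972), for the expected maximum of a random walk (van Eekelen et al. 2022), and for the tail of one variable (Roos et al. 2022). Rujeerapaiboon et al. (2018) bounded the tails of products sharply from their first two moments, without assuming independence.

Tail probabilities under independence are harder, because the admissible joint laws do not form a convex set. Even with additive losses and a single test of solvency, one meets the conjecture of Samuels (1966). It states that independent nonnegative variables with means $\mu_1\ge\dots\ge\mu_T$ satisfy, for $\lambda>\sum_t\mu_t$,

$$P\Big(\sum_{t=1}^T X_t<\lambda\Big)\ \ge\ \min_{1\le p\le T}\ \prod_{t=1}^{p}\Big(1-\frac{\mu_t}{\lambda-\sum_{s>p}\mu_s}\Big).\tag{1.1}$$

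This remained open for sixty years. A special case, the $1/e$ conjecture of Feige (2006), was proved by Fu et al. (2026) and by Nie and Wei (2026). Strack and Westermann (2026) treated equal means and large thresholds. Ling (2026) proved (1.1) in full, and Han and Nie (2026) refined it in terms of the conditional mean of the sum below $\lambda$. These results concern one sum and one threshold.

In this paper we answer the bankruptcy question for compounded wealth, with a disaster level in every period and with withdrawals. The proportions invested may vary with time but are chosen in advance, as they are in the optimal strategies of Yu and Wang (2012). The answer is one minus the minimum of finitely many explicit products. It contains (1.1) as a limiting case, and its proof does not use (1.1).

From Ling (2026) and Han and Nie (2026) we take the idea of following the conditional mean on the event of survival, together with the expected distance to the threshold. Their proofs use a covariance identity to select the variable to be removed or truncated next. Intermediate disaster levels tie each variable to its date, so we remove the variables in reverse order of time instead. The new ingredient is a property of conditional means that is preserved by this removal.

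Section 2 describes the model. Section 3 gives the exact probability and its consequences. Section 4 gives an algorithm for the case without withdrawals, and Section 5 concludes. The proof of Theorem 1 is in the Appendix.

## 2 Notations and model

Let $R_t=(R_{t1},\dots,R_{tn})'$ be the vector of return rates in period $t=1,\dots,T$. Numbers $r_{tj}$ and $q_{tj}\ge0$ are given. Denote by $\mathcal M$ the set of laws under which $R_1,\dots,R_T$ are independent and

$$E(R_{tj})=r_{tj},\qquad E|R_{tj}-r_{tj}|=q_{tj}.$$

Nothing is assumed about the supports, or about the dependence between assets within a period.

A *proportional strategy* is a deterministic sequence $\pi=(\pi_1,\dots,\pi_T)$ with $\pi_{tj}\ge0$ and $\sum_j\pi_{tj}=1$. A fixed amount $c_t\ge0$ is withdrawn at the end of period $t$. The wealth is

$$V_0=W_0>0,\qquad V_t=(1+R_t'\pi_t)V_{t-1}-c_t.\tag{2.1}$$

Let $b_1,\dots,b_T\ge0$ be the disaster levels, and put $b_0=0$. Our problem is to find

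$$(P_1)\qquad \Psi(\pi)=\sup_{P\in\mathcal M}P\big(V_t\le b_t\text{ for some }t=1,\dots,T\big).$$

The answer will depend on $\pi$ through

$$g_t=1+r_t'\pi_t,\qquad d_t=q_t'\pi_t,\qquad m_t=g_t-d_t/2 .$$

For a vector $z=(z_1,\dots,z_T)$ of gross returns, define the path

$$y_0(z)=W_0,\qquad y_t(z)=z_ty_{t-1}(z)-c_t.\tag{2.2}$$

Call $z$ *solvent* if $y_t(z)>b_t$ for all $t$. A solvent vector has positive coordinates, and every coordinatewise larger vector is solvent. The nontrivial case will be

$$m=(m_1,\dots,m_T)\text{ is solvent.}\tag{H}$$

Assume (H), and let $Q=\prod_t[m_t,g_t]$. For $z\in Q$ define the *critical levels*

$$k_T(z)=b_T,\qquad k_{t-1}(z)=\max\Big\{b_{t-1},\ \frac{k_t(z)+c_t}{z_t}\Big\}.\tag{2.3}$$

An investor who has wealth $v$ at time $t$, and then earns $z_{t+1},\dots,z_T$, avoids bankruptcy at times $t,\dots,T$ if and only if $v>k_t(z)$. Put

$$\theta_t(z)=\frac{m_ty_{t-1}(z)-c_t-k_t(z)}{y_t(z)-k_t(z)},\qquad \Phi(z)=\prod_{t=1}^T\theta_t(z).\tag{2.4}$$

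We write $z^{(t)}$ for $z$ with its $t$th coordinate replaced by $m_t$.

**Proposition 1** *Under (H), for every $z\in Q$ the numerator in (2.4) is positive and $0<\theta_t(z)\le1$. If $z_t=m_t$, then $\theta_t(z)=1$.*

*Proof* The vector $z^{(t)}$ is solvent, so its wealth $m_ty_{t-1}(z)-c_t$ at time $t$ exceeds $k_t(z)$. The denominator exceeds the numerator by $(z_t-m_t)y_{t-1}(z)\ge0$. □

When there are no withdrawals, (2.4) becomes

$$\theta_t(z)=\frac{u_t-\rho_t}{1-\rho_t},\qquad u_t=\frac{m_t}{z_t},\qquad \rho_t=\max_{s\ge t}\frac{b_s}{y_s(z)}.\tag{2.5}$$

For $J\subseteq\{1,\dots,T\}$, let $z^J$ be the vertex of $Q$ with $z^J_t=g_t$ for $t\in J$ and $z^J_t=m_t$ otherwise.

## 3 Exact bankruptcy probability for the portfolio model

We first introduce an auxiliary problem with one random variable in each period. Let $U_0=W_0$ and $U_t=Z_tU_{t-1}-c_t$. Let $A_t$ be the event that $U_s>b_s$ for all $s\le t$. Consider

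$$(P_2)\quad\begin{cases}\min\ P(A_T)\\ \text{s.t. } Z_1,\dots,Z_T\text{ are independent},\\ \phantom{\text{s.t. }}Z_t\le g_t,\quad E(Z_t)\ge m_t,\quad t=1,\dots,T.\end{cases}$$

If (H) fails, the choice $Z_t\equiv m_t$ gives the value zero. The following theorem solves the remaining case.

**Theorem 1** *Assume (H).*

(1) *For every $z\in Q$ there is a feasible solution to $P_2$ with $E(Z_t)=m_t$ for all $t$, with $P(A_T)=\Phi(z)$, and with $U_T=y_T(z)$ on $A_T$.*

(2) *For every feasible solution to $P_2$ there is $z\in Q$ such that*
$$P(A_T)\ge\Phi(z)\qquad\text{and}\qquad E(U_T\mid A_T)=y_T(z).$$

(3) *Every minimizer of $\Phi$ on $Q$ is a vertex.*

*Consequently, the optimal value of $P_2$ is $\min_J\Phi(z^J)$.*

The three parts are proved in the Appendix. In the optimal solution constructed there, $Z_t\equiv m_t$ for $t\notin J$. For $t\in J$, either $Z_t=g_t$ or a crash occurs. The first crash takes the wealth exactly to the critical level, and bankruptcy follows at once or at a later date.

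We can now solve $P_1$.

**Theorem 2** *Let $\pi$ be a proportional strategy. If (H) fails, then $\Psi(\pi)=1$. If (H) holds, then*

$$\Psi(\pi)=1-\min_{J\subseteq\{1,\dots,T\}}\ \prod_{t\in J}\left(1-\frac{d_t\,y_{t-1}(z^J)}{2\,[\,y_t(z^J)-k_t(z^J)\,]}\right).\tag{3.1}$$

*Proof* The product in (3.1) is $\Phi(z^J)$. So we must show that $1-\Psi(\pi)$ equals the optimal value $p^*$ of $P_2$.

Take a law in $\mathcal M$, and put $Z_t=\min\{1+R_t'\pi_t,\ g_t\}$. The negative part of a centered variable has mean equal to half its MAD. Hence

$$E(Z_t)=g_t-\tfrac12E|(R_t-r_t)'\pi_t|\ge g_t-d_t/2=m_t.$$

Thus $Z$ is feasible for $P_2$. The investor is solvent on $A_T$, so $1-\Psi(\pi)\ge p^*$.

Conversely, take an optimal solution to $P_2$ with $E(Z_t)=m_t$, and fix $\eta\in(0,1)$. Declare each period *exceptional* with probability $\eta$, independently of everything else. If $d_t>0$, put

$$\xi_t=\frac1{2\eta}\ \text{ in an exceptional period},\qquad \xi_t=-\frac{g_t-Z_t}{(1-\eta)d_t}\ \text{ otherwise}.\tag{3.2}$$

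If $d_t=0$, put $\xi_t=\pm1/\eta$ with an independent fair sign in an exceptional period, and $\xi_t=0$ otherwise.

In both cases $E(\xi_t)=0$ and $E|\xi_t|=1$. So $R_{tj}=r_{tj}+q_{tj}\xi_t$ defines a law in $\mathcal M$. If no period is exceptional, then $1+R_t'\pi_t\le Z_t$ for all $t$. The probability of staying solvent is therefore at most $p^*+T\eta$. Let $\eta\to0$. □

If more is known about the market, for example that $R_{tj}\ge-1$, then (3.1) remains an upper bound.

We next give two consequences of Theorem 1 that do not refer to portfolios. For a product tested only at the end, $T$ of the sets $J$ suffice.

**Theorem 3** *Let $0<m_1\le\dots\le m_T\le1$ and $0\le b<\prod_tm_t$. If $Z_1,\dots,Z_T$ are independent, take values in $[0,1]$, and satisfy $E(Z_t)\ge m_t$, then*

$$P\Big(\prod_{t=1}^TZ_t>b\Big)\ \ge\ \min_{1\le p\le T}\ \prod_{t=1}^p\frac{m_t-a_p}{1-a_p},\qquad a_p=\frac{b}{\prod_{s>p}m_s}.$$

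*The bound is attained.*

*Proof* Apply Theorem 1 with $W_0=1$, $g_t=1$, $c_t=0$, $b_T=b$, and $b_t=0$ for $t<T$. In (2.5), every $\rho_t$ equals $b\prod_s(u_s/m_s)$. So $\Phi$ is a symmetric function of the variables $u_t\in[m_t,1]$.

Suppose a minimizer has $u_t=m_t<1$ and $u_s=1$, where $m_s<m_t$. Exchanging these two values gives a minimizer that is not a vertex, contrary to Theorem 1(3). Hence, after permuting equal means, we may take $J=\{1,\dots,p\}$. The empty set gives the value 1 and can be omitted. □

The second consequence extends Samuels' inequality to an arbitrary boundary.

**Theorem 4** *Let $\mu_t\ge0$ and $\lambda_t>\mu_1+\dots+\mu_t$ for $t=1,\dots,T$. If $X_1,\dots,X_T$ are independent and nonnegative with $E(X_t)\le\mu_t$, then*

$$P\big(X_1+\dots+X_t<\lambda_t\text{ for all }t\big)\ \ge\ \min_{J\subseteq\{1,\dots,T\}}\ \prod_{t\in J}\Big(1-\frac{\mu_t}{h_t(J)}\Big),\tag{3.3}$$

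*where*

$$h_t(J)=\min_{s\ge t}\Big(\lambda_s-\sum_{i\le s,\ i\notin J}\mu_i\Big).$$

*The bound is attained.*

*Proof* Fix $\eta>0$. Apply Theorem 1 with $W_0=1$, $g_t=1$, $c_t=0$ and

$$Z_t=e^{-\eta X_t},\qquad m_t=e^{-\eta\mu_t},\qquad b_t=e^{-\eta\lambda_t}.$$

Jensen's inequality gives feasibility, (H) holds, and $A_T$ is the event in (3.3). By (2.5),

$$\Phi(z^J)=\prod_{t\in J}\frac{e^{-\eta\mu_t}-e^{-\eta h_t(J)}}{1-e^{-\eta h_t(J)}}.$$

Letting $\eta\to0$ gives (3.3).

For equality, take a minimizing $J$. Let $X_t\equiv\mu_t$ for $t\notin J$, and let $X_t\in\{0,h_t(J)\}$ have mean $\mu_t$ for $t\in J$. The boundary is avoided exactly when $X_t=0$ for all $t\in J$. □

If the condition on some $\lambda_t$ fails, constant variables give probability zero, so Theorem 4 settles every boundary. The same limit applied to Theorem 3 gives (1.1).

Ordinary worst-case dynamic programming lets the law in each period depend on the past. The next proposition computes what this relaxation gives. The additive form of its extremal process, for one threshold, appears in Strack and Westermann (2026).

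**Proposition 2** *Assume (H). Suppose that in $P_2$ independence is replaced by $E(Z_t\mid Z_1,\dots,Z_{t-1})\ge m_t$. Then the optimal value is*

$$\prod_{t=1}^T\frac{m_t\,y_{t-1}(g)-c_t-k_t(m)}{y_t(g)-k_t(m)}.\tag{3.4}$$

*Proof* Write $y_t=y_t(g)$ and $k_t=k_t(m)$, and put

$$p_t=\frac{E[(U_t-k_t)^+;A_t]}{y_t-k_t}.$$

On $A_t$ we have $U_t\le y_t$. Thus $p_T\le P(A_T)$, while $p_0=1$. For $v\in[k_{t-1},y_{t-1}]$,

$$m_tv-c_t-k_t\ \ge\ (m_ty_{t-1}-c_t-k_t)\,\frac{v-k_{t-1}}{y_{t-1}-k_{t-1}},$$

since both sides are affine and the inequality holds at the endpoints. As $k_t\ge b_t$,

$$E[(U_t-k_t)^+;A_t]\ \ge\ E[m_tU_{t-1}-c_t-k_t;\ A_{t-1},\ U_{t-1}>k_{t-1}].$$

So $p_t$ is at least $p_{t-1}$ times the $t$th factor of (3.4).

For equality, let $Z_t$ take the values $g_t$ and $(k_t+c_t)/y_{t-1}$, with conditional mean $m_t$, until the lower value first occurs. Let $Z_t=m_t$ afterwards. □

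The relaxation can lose a great deal. In Theorem 4 with $\mu_t=1$ and $\lambda_t=T+1$, the bound is at least $1/e$, while conditional means alone guarantee only $1/(T+1)$. In one situation nothing is lost.

**Corollary 1** *Assume (H), and assume $m_tb_{t-1}\ge b_t+c_t$ for $t=2,\dots,T$. Then*

$$\Psi(\pi)=1-\prod_{t=1}^T\Big(1-\frac{d_t\,E(V_{t-1})}{2\,[E(V_t)-b_t]}\Big).$$

*Proof* Here $k_t(m)=k_t(g)=b_t$ for $t\ge1$. The lower bound (3.4) for $P_2$ therefore equals $\Phi(g)$, which is attained. Finally, $y_t(g)=E(V_t)$ by (2.1). □

In the setting of Yu and Wang (2012), $b_t=c_t=0$ and $q_{tj}\pi_{tj}\le\varepsilon_t$. Their bounds for the separate periods add up to $n\sum_t\varepsilon_t$. If every $m_t$ is positive, the exact worst case is $1-\prod_t(1-d_t/(2g_t))$. When expected returns are nonnegative, this is at most half of their bound.

If every asset satisfies the condition of Corollary 1, reacting to past returns cannot reduce the worst-case probability.

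**Corollary 2** *Suppose that for all $j$ and all $t\ge2$, the number $m_{tj}=1+r_{tj}-q_{tj}/2$ is positive and $m_{tj}b_{t-1}\ge b_t+c_t$. Consider any rule that chooses $\pi_t$ as a function of $R_1,\dots,R_{t-1}$. Then some proportional strategy has a worst-case bankruptcy probability over $\mathcal M$ no larger than that of the rule.*

*Proof* Let $\pi$ be the sequence that the rule chooses when all past returns equal their means. If $m_1W_0-c_1\le b_1$, Theorem 2 for one period shows that the worst case of the rule is 1.

Otherwise the assumptions of Corollary 1 hold for $\pi$. Use the market (3.2), with $Z$ given by Theorem A.1 for $z=g$. If no period is exceptional, returns equal their means before the first crash. The rule then agrees with $\pi$ up to and including that period, and the crash takes the wealth to at most $k_t(g)=b_t$. So the rule goes bankrupt with probability at least $1-\Phi(g)-T\eta=\Psi(\pi)-T\eta$. Let $\eta\to0$. □

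## 4 Algorithm

Formula (3.1) has $2^T$ candidates. In this section we assume (H) and $c_t=0$, and evaluate it by dynamic programming. Define

$$\beta_t=\frac{b_t}{y_t(m)},\qquad \beta=\max_t\beta_t<1,\qquad \Lambda=\sum_t\log\frac{g_t}{m_t}.$$

A state $(i,\rho)$ at time $t$ records that $y_t=y_t(m)e^{\eta i}$ and $\rho_t=\rho$.

**Algorithm**

Step 0: Choose $\eta>0$. Let $N_t=\lfloor\eta^{-1}\log(g_t/m_t)\rfloor$ and $N=\sum_tN_t$.

Step 1: Set $t=T$. For $i=0,\dots,N$, create the state $(i,\beta_Te^{-\eta i})$ with value 1.

Step 2: Take each state $(i,\rho)$ at time $t$, with value $f$, and each $p\in\{0,N_t\}$ with $p\le i$. Create at time $t-1$ the state

$$\big(i-p,\ \max\{\rho,\ \beta_{t-1}e^{-\eta(i-p)}\}\big)\quad\text{with value}\quad f\cdot\frac{e^{-\eta p}-\rho}{1-\rho}.$$

Keep only the smallest value for each state.

Step 3: Decrease $t$ by one. If $t\ge1$, return to Step 2.

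Step 4: Output the smallest value $\widetilde\Phi$ among the states with $i=0$.

**Theorem 5** *Assume (H) and $c_t=0$ for all $t$. The algorithm uses $O(T^2(N+1)^2)$ operations, where $N\le\Lambda/\eta$.*

(1) *If $\delta>0$ and $\eta=\log(1+\delta(1-\beta)/T)$, then*
$$1-\Psi(\pi)\le\widetilde\Phi\le e^{\delta}\,(1-\Psi(\pi)).$$

(2) *If all ratios $g_t/m_t$ equal $e^\eta$, then $\widetilde\Phi=1-\Psi(\pi)$, and $O(T^4)$ operations are used.*

*Proof* In a state $(i,\rho)$, the number $\rho$ has the form $\beta_se^{-\eta i'}$ with $i\le i'\le N$. Thus every factor in Step 2 is positive, and there are $O(T(N+1)^2)$ states at each time.

By (2.5), the output is the minimum of $\Phi$ over the points with $z_t\in\{m_t,m_te^{\eta N_t}\}$. These points lie in $Q$. This proves (2) and the first inequality in (1).

Now round an optimal vertex down to such a point. Each $\rho_t$ can only increase, which cannot increase $\theta_t$. Each $u_t$ grows by a factor of at most $e^\eta$. Since $\rho_t\le\beta u_t$, each $\theta_t$ grows by a factor of at most

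$$1+\frac{e^\eta-1}{1-\beta}=1+\frac\delta T.$$

Multiplying over $t$ gives the second inequality. □

*Example 1* Let $T=3$, $W_0=1$ and $c_t=0$. In every period let $r_t'\pi_t=0.1$, $d_t=0.3$ and $b_t=b$. Then $g_t=1.1$ and $m_t=0.95$. Table 1 lists the candidates, the exact worst case, and the bound given by Proposition 2.

**Table 1** Values of $\Phi(z^J)$ and worst-case bankruptcy probabilities

| $b$ | One period | $\{1,2\}$ | $\{1,3\}$ or $\{2,3\}$ | $\{1,2,3\}$ | $\Psi(\pi)$ | Without independence |
|---|---|---|---|---|---|---|
| 0.50 | 0.725 | 0.569 | 0.560 | **0.450** | 0.550 | 0.570 |
| 0.80 | 0.298 | 0.276 | 0.231 | **0.197** | 0.803 | 0.892 |
| 0.85 | **0.052** | 0.191 | 0.128 | 0.135 | 0.948 | 0.985 |

At the two lower levels, the worst market has a possible crash in every period. At the highest level, it erodes the wealth in two periods and risks a crash in only one. The Markov-type bound $\sum_td_tE(V_{t-1})/(E(V_t)-b)$ exceeds 1 in all three cases.

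## 5 Conclusion

For proportional strategies in the absolute deviation model with independent periods, we have found the exact worst-case probability of bankruptcy. The result covers all nonnegative deterministic disaster levels and withdrawals. For $\alpha<1$, the requirement $\Psi(\pi)\le\alpha$ is equivalent to (H) together with the deterministic inequalities $\Phi(z^J)\ge1-\alpha$ for all $J$.

Two questions remain open. The proof uses $c_t\ge0$, so it does not cover deposits or random liabilities. We also have not determined the best feedback strategy when the condition of Corollary 2 fails.

## Appendix

We prove the three parts of Theorem 1 as three theorems. The first constructs the extremal laws, the second compares an arbitrary law with them, and the third locates the minimum. Condition (H) is assumed throughout.

**Theorem A.1** *Let $z\in Q$ and $v_t=(k_t(z)+c_t)/y_{t-1}(z)$. Let the $Z_t$ be independent, with $Z_t=z_t$ with probability $\theta_t(z)$ and $Z_t=v_t$ otherwise. Then $Z$ has the properties in Theorem 1(1).*

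*Proof* By Proposition 1, $0\le v_t<m_t\le z_t\le g_t$. Also $\theta_t=(m_t-v_t)/(z_t-v_t)$, so $E(Z_t)=m_t$.

If $Z=z$, then $A_T$ occurs and $U_T=y_T(z)$. Otherwise, let $t$ be the first index with $Z_t=v_t$. Then $U_t=k_t(z)$. Bankruptcy would occur even if all later returns took their larger values $z_s$. Hence $A_T=\{Z=z\}$, which has probability $\Phi(z)$. □

Now fix any feasible solution to $P_2$. The event that $Z_t\ge m_t$ for all $t$ has positive probability, so $P(A_T)>0$. Define

$$\nu_t(B)=P(U_t\in B,\ A_t),\qquad e_t=E(U_t\mid A_t),\qquad C_t(k)=\int(v-k)^+\,\nu_t(dv).$$

The measure $\nu_t$ is concentrated on $(b_t,\infty)$, and $\nu_0$ is the unit mass at $W_0$.

Let $\nu$ be a nonzero finite measure with a finite first moment, and let $k<y$. We say that $\nu$ *supports* the pair $(k,y)$ if

$$\nu((k,\infty))>0\qquad\text{and}\qquad\int_{(k,\infty)}(v-y)\,\nu(dv)\ge0.\tag{A.1}$$

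In words, the conditional mean of $\nu$ above $k$ is at least $y$.

**Lemma A.1**

(1) *If $\nu$ supports $(k,y)$ and $k\le k'<y'\le y$, then $\nu$ supports $(k',y')$.*

(2) *If $k<y$ and the normalized mean of $\nu$ is at least $y$, then $\nu$ supports $(k,y)$.*

*Proof* A law whose mean exceeds a given level has positive mass above that level. Conditioning on being above the level does not decrease the mean. Both statements follow. □

Call a pair $(k,y)$ with $0\le k<y$ *admissible at time $t$* if

$$y\ge e_t,\qquad\text{and}\qquad \nu_t\text{ supports }(\sigma k,\sigma y)\text{ for some }\sigma\ge1.\tag{A.2}$$

The pair itself need not be supported. Allowing a multiple of it is what makes the property pass from one period to the previous one.

**Lemma A.2** *Let $t\ge1$, and let $(k,y)$ be admissible at time $t$, with $k\ge b_t$. Then there is $z\in[m_t,g_t]$ such that the pair*

$$k^-=\max\Big\{b_{t-1},\frac{k+c_t}{z}\Big\},\qquad y^-=\frac{y+c_t}{z}$$

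*is admissible at time $t-1$, and*

$$\frac{C_t(k)}{y-k}\ \ge\ \max\{\theta,0\}\,\frac{C_{t-1}(k^-)}{y^--k^-},\qquad\text{where }\ \theta=\frac{m_ty^--c_t-k}{y-k}.\tag{A.3}$$

*Proof* Write $m,g,c$ for $m_t,g_t,c_t$, and put $K=k+c$ and $Y=y+c$. Let

$$\nu'(B)=P(Z_tU_{t-1}\in B,\ A_{t-1}).$$

*Step 1: removing the withdrawal.* Take $\sigma$ from (A.2). Since $\sigma k\ge b_t$, the test of solvency at time $t$ removes no mass above $\sigma k$. Thus $\nu'$ supports $(\sigma k+c,\sigma y+c)$.

Put $\sigma'=(\sigma y+c)/Y\ge1$. Then

$$\sigma'Y=\sigma y+c,\qquad \sigma'K-(\sigma k+c)=\frac{c(\sigma-1)(y-k)}{Y}\ge0.$$

By Lemma A.1(1), $\nu'$ supports $(\sigma'K,\sigma'Y)$.

*Step 2: removing the return.* By independence, $\nu'$ is a mixture of the images of $\nu_{t-1}$ under the maps $v\mapsto\zeta v$, where $\zeta$ has the law of $Z_t$.

At least one image with $\zeta\le g$ supports $(\sigma'K,\sigma'Y)$. Otherwise the integral in (A.1) would be negative for every image with mass above $\sigma'K$, and zero for the others. It would then be negative for $\nu'$, contrary to Step 1.

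The corresponding $\zeta$ is positive, because $\sigma'K\ge0$ and $\nu_{t-1}$ is concentrated on $(0,\infty)$. Therefore $\nu_{t-1}$ supports

$$(\sigma_0K,\sigma_0Y),\qquad\text{where }\ \sigma_0=\sigma'/\zeta\ge1/g.$$

*Step 3: choosing $z$.* Put $\sigma_1=e_{t-1}/Y$. By Lemma A.1(2), $\nu_{t-1}$ also supports $(\sigma_1K,\sigma_1Y)$. Moreover,

$$y\ge e_t\ge E(U_t\mid A_{t-1})\ge me_{t-1}-c,$$

so $\sigma_1\le1/m$. Define

$$\sigma_2=\max\{\sigma_0,\sigma_1\},\qquad \frac1z=\min\Big\{\sigma_2,\frac1m\Big\}.$$

Then $m\le z\le g$. From $1/z\ge\sigma_1$ we get $Y/z\ge e_{t-1}$. Also $z\sigma_2\ge1$, and $\nu_{t-1}$ supports $(\sigma_2K,\sigma_2Y)$. Hence $(K/z,Y/z)$ is admissible at time $t-1$. Furthermore,

$$z=m\qquad\text{or}\qquad\nu_{t-1}\text{ supports }(K/z,\,Y/z).\tag{A.4}$$

*Step 4: the estimate.* Since $k\ge b_t$, independence gives

$$C_t(k)=E[(Z_tU_{t-1}-K)^+;A_{t-1}]\ \ge\int_{(K/z,\infty)}(mv-K)\,\nu_{t-1}(dv).$$

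We use the identity

$$mv-K=\theta z\Big(v-\frac Kz\Big)+\frac{K(z-m)}{Y-K}\Big(v-\frac Yz\Big).$$

It holds because both sides have slope $m$ and agree at $v=Y/z$. By (A.4), the last term has a nonnegative integral over $(K/z,\infty)$. Hence $C_t(k)\ge\theta z\,C_{t-1}(K/z)$. Since also $C_t(k)\ge0$, we obtain

$$\frac{C_t(k)}{y-k}\ge\max\{\theta,0\}\,\frac{C_{t-1}(K/z)}{y^--K/z}.$$

This proves the lemma if $K/z\ge b_{t-1}$.

*Step 5: the disaster level.* Suppose $K/z<b_{t-1}$. We have $b_{t-1}<e_{t-1}\le y^-$. By Lemma A.1(1), the pair stays admissible when $K/z$ is raised to $b_{t-1}$. For $u\le b_{t-1}$,

$$\frac{C_{t-1}(u)}{y^--u}=P(A_{t-1})\,\frac{e_{t-1}-u}{y^--u}.$$

This is nonincreasing in $u$, because $e_{t-1}\le y^-$. So (A.3) holds in this case too. □

**Theorem A.2** *There is $z\in Q$ with $y_T(z)=e_T$ and $P(A_T)\ge\Phi(z)$.*

*Proof* The pair $(k_T,y_T)=(b_T,e_T)$ is admissible at time $T$, with $\sigma=1$. It satisfies

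$$\frac{C_T(k_T)}{y_T-k_T}=P(A_T).$$

Apply Lemma A.2 for $t=T,\dots,1$. This produces $z\in Q$ and admissible pairs $(k_t,y_t)$ for $t=T,\dots,0$.

At time 0, admissibility gives $y_0\ge W_0\ge\sigma y_0$ for some $\sigma\ge1$. Hence $y_0=W_0$, and $C_0(k_0)/(y_0-k_0)=1$.

The recursions of Lemma A.2 now show that $y_t=y_t(z)$ and $k_t=k_t(z)$. So the factors in (A.3) are the positive numbers $\theta_t(z)$. Combining the $T$ inequalities gives $P(A_T)\ge\Phi(z)$. □

**Theorem A.3** *Every minimizer of $\Phi$ on $Q$ is a vertex.*

*Proof* We first replace $\log\Phi$ by a smooth function. Let $f_s(z)=y_s(z)-b_s$. This function is positive on $Q$ and affine in each coordinate.

For $t\le s$, let $k_t^s(z)\ge0$ be the wealth at time $t$ that the returns $z_{t+1},\dots,z_s$ and the withdrawals carry exactly to $b_s$. Then

$$k_t=\max_{s\ge t}k_t^s,\qquad f_s=z_{t+1}\cdots z_s\,(y_t-k_t^s).$$

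Consequently

$$\frac{f_s(z^{(t)})}{f_s(z)}=1-\frac{(z_t-m_t)y_{t-1}}{y_t-k_t^s}\ \ge\ \theta_t(z),$$

with equality if $k_t^s=k_t$.

Let $\bar z$ minimize $\Phi$. Let $\tau(t)$ be the first $s\ge t$ with $k_s(\bar z)=b_s$. Then $k_t^{\tau(t)}(\bar z)=k_t(\bar z)$, and $\tau(i)=\tau(t)$ whenever $t\le i\le\tau(t)$. The smooth function

$$F(z)=\sum_{t=1}^T\big[\log f_{\tau(t)}(z^{(t)})-\log f_{\tau(t)}(z)\big]$$

is at least $\log\Phi(z)$ on $Q$, with equality at $\bar z$. So $\bar z$ also minimizes $F$.

Next we compute derivatives. Write $\partial_i=\partial/\partial z_i$, and put

$$\alpha_{it}=(\partial_i\log f_{\tau(t)})(\bar z),\qquad w_{it}=(\partial_i\log f_{\tau(t)})(\bar z^{(t)})-\alpha_{it}\quad(t\ne i).$$

For $i>s$ we have $\partial_i\log f_s=0$. For $i\le s$,

$$\partial_i\log f_s=\Big(z_i-\frac{k_i^s+c_i}{y_{i-1}}\Big)^{-1}>0.$$

This is nonincreasing in every coordinate, because $k_i^s$ is nonincreasing and $y_{i-1}$ is nondecreasing. Hence $w_{it}\ge0$. Also $w_{it}=0$ if $\bar z_t=m_t$ or $\tau(t)<i$. Since each $f_s$ is affine in $z_i$,

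$$\partial_iF(\bar z)=\sum_{t\ne i}w_{it}-\alpha_{ii},\qquad \partial_i^2F(\bar z)=\alpha_{ii}^2-\sum_{t\ne i}w_{it}(2\alpha_{it}+w_{it}).\tag{A.5}$$

Suppose now that $m_i<\bar z_i<g_i$ for some $i$. Let $I=\{t\ne i: w_{it}>0\}$. From $\partial_iF(\bar z)=0$ we get $\sum_{t\in I}w_{it}=\alpha_{ii}>0$, so $I$ is not empty. We claim that

$$\alpha_{it}\ \ge\sum_{s\in I,\ s>t}w_{is}\qquad\text{for every }t\in I.\tag{A.6}$$

*Case 1: $t<i$.* Since $w_{it}>0$, we have $\tau(t)\ge i$. Thus $\tau(t)=\tau(i)$ and $\alpha_{it}=\alpha_{ii}$, which gives (A.6).

*Case 2: $t>i$.* Since $w_{it}>0$, we have $\bar z_t>m_t$. Minimality then implies $\partial_tF(\bar z)\le0$. By (A.5),

$$\alpha_{tt}\ge\sum_{s>t}w_{ts}.$$

For $u\ge t$, the function $f_u$ depends on $z_i$ and $z_t$ only through $y_t$. So $\partial_if_u=\gamma\,\partial_tf_u$, where $\gamma=\partial_iy_t/\partial_ty_t>0$. The number $\gamma$ depends only on $z_1,\dots,z_t$, so it has the same value at $\bar z$ and at each $\bar z^{(s)}$ with $s>t$. It follows that $\alpha_{it}=\gamma\alpha_{tt}$, and that $w_{is}=\gamma w_{ts}$ for $s>t$. This gives (A.6).

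For the largest $t\in I$, inequality (A.6) is strict, since its left side is positive and its right side is zero. Therefore

$$\sum_{t\in I}w_{it}(2\alpha_{it}+w_{it})\ >\ \sum_{t\in I}w_{it}\Big(2\sum_{s\in I,\ s>t}w_{is}+w_{it}\Big)=\Big(\sum_{t\in I}w_{it}\Big)^2=\alpha_{ii}^2 .$$

By (A.5), $\partial_i^2F(\bar z)<0$. This is impossible at a minimizer with $m_i<\bar z_i<g_i$. □

Since $\Phi$ is continuous on the compact set $Q$, it has a minimizer. Theorems A.1–A.3 thus prove Theorem 1.
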